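# Unlabeled data in high dimensions: Two thresholds for the margin

Claude

*Autonomous unpublished manuscript*

*More is different* - Philip W. Anderson

**Abstract.** Singh, Nowak and Zhu learn the decision sets of a mixture with Lipschitz boundaries from $m$ unlabeled points when the margin exceeds about $\sqrt d\,m^{-1/d}$. We study their model as the dimension $d$ grows, with fixed class constants and Hölder exponent in $(1/2,1]$. Let $m=d^s$, with $s$ large and fixed. We prove that the critical margin for learning the decision sets with small error has order $1/\sqrt s$. Regression has a different threshold, of order $1/\sqrt{s\log s}$. With $d^r$ labels and $1\ll r\ll s/\log s$, unlabeled data lower the order of the minimax risk above this threshold, and gain at most a constant factor below it. So they can help at margins for which no method learns the decision sets. The results concern sample size, not computation.

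This note proves three results on how far the margin condition of Singh, Nowak and Zhu [1, 2] can be relaxed. Their corrected Lemma 1 assumes $|\gamma|>6\sqrt d\,\kappa_0((\log m)^2/m)^{1/d}$. It is meant for fixed $d$, and gives exact recovery away from the boundaries. If $d$ grows, it requires $m\ge(6\kappa_0\sqrt d/|\gamma|)^d$. We show that polynomially many points give a small error, and we find the order of the exponent.

The table summarizes the results for $n=d^r$ labeled and $m=d^s$ unlabeled points. Here $1<r\le s$, $s$ is large, $d\to\infty$, and $\alpha\in(1/2,1]$ is the Hölder exponent. The supervised minimax risk has order $r^{-1/2}$ whenever $\gamma\le c/\sqrt r$, which includes negative margins.

| Size of the margin | Decision set error | Semi-supervised risk |
|---|---|---|
| above $C/\sqrt s$ | $O(s^{-1/2})$ | $O(r^{-\alpha}+s^{-1/2})$, sharp if $\gamma<0$ |
| from $C/\sqrt{s\log s}$ to $c/\sqrt s$ | at least $c$ | $O(r^{-\alpha}+\sqrt{(\log s)/s})$ |
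| below $c/\sqrt{s\log s}$ | at least $c$ | of order $r^{-1/2}$ |

Other analyses of the cluster assumption include [3, 4]. Earlier treatments of high dimensions add structure, such as a good autoencoder [5] or spectral conditions [6]. We know of no earlier result that locates either threshold.

Several of our tools are borrowed. Trigonometric approximation of Lipschitz functions in high dimensions appears in [7], and low-degree moments are used to learn a single truncation set in [8]. Proposition 2 combines the random Gaussian polynomials of [9] with Lipschitz truncation [10]; see [11] for related trigonometric tensors. Proposition 3 rests on the structure theory of Gaussian polynomials [12, 13, 14], and we prove the form that we need.

**1) Distributions and sample sizes** - Write $x=(u,t)\in[0,1]^{d-1}\times[0,1]$. The marginal density is $p=\sum_{i\le K}a_ip_i$, with $K$ unknown and $a_i\ge a$. The support $C_i$ of $p_i$ is the region between the graphs of two $L$-Lipschitz functions of $u$, and $b\le p_i\le B$ there. Labels lie in $[-1,1]$ and have mean $f_i(x)$ in component $i$. Both $p_i$ and $f_i$ are Hölder-$\alpha$ on $C_i$ with constant $\kappa$. Distances are Euclidean.

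As in [2], $|\gamma|$ is the smallest vertical distance between two of the $J=2K$ graphs. The sign of $\gamma$ is positive exactly when the supports are disjoint. We take $0<|\gamma|\le1/100$, so the boundaries can be ordered as $g_1<\dots<g_J$. Let $\lambda(x)=\#\{j:g_j(u)<t\}$. The connected decision sets are the layers $\{\lambda=j\}$ on which $p>0$.

Over the distributions with margin $\gamma$, we consider two minimax quantities.

- $Q(m,\gamma)$ is the probability of error in deciding, from $m$ unlabeled points, whether two fresh points lie in the same decision set.
- $R(n,m,\gamma)$ is the risk $\mathbb E\int(\hat f-f)^2p$, where $f(x)=\mathbb E[Y\mid X=x]$.

Fix $\alpha\in(1/2,1]$, $\kappa>0$, $L\ge1$, $a,b\in(0,10^{-4}]$ and $B\ge10^4$. The numerical bounds on $L,a,b,B$ serve only to admit our examples, which have at most five components. Constants $c,C,c_0$ depend only on these six parameters. We write $\|\cdot\|$ for the $L^2$ norm, $|E|$ for the measure of a set, and $\Phi$ for the normal distribution function.

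Throughout, $ed\le n\le m\le e^{c_0d}$, except that $m=0$ denotes supervised learning. Define $k_N\in[1,d]$ and $\rho_N$ by
$$\Lambda(k_N)=\log N,\qquad \Lambda(k)=k\log(ed/k),\qquad \rho_N=k_N^{-1/2}.$$
If $N=d^s$, then $\rho_N\to s^{-1/2}$. Taking $c_0$ small forces $d$, $n$ and $m$ to be large. Since $\rho_N^2\ge1/\log N$, errors of order $1/N$ will be negligible. Note also that
$$\Lambda(\theta k)\le2\sqrt\theta\,\Lambda(k)\qquad(0<\theta\le1,\ k\le d).\tag{1}$$

In $d$ or $d-1$ variables, let $\mathcal V_k$ be the span of the products $\prod_i\cos(\pi j_ix_i)$ with $\sum j_i^2\le k$. Let $\Pi_k$ be the projection onto it. Its dimension is at most $\binom{d+\lfloor k\rfloor}{\lfloor k\rfloor}\le e^{2\Lambda(k)}$ for $k\le d$. By Parseval's identity and (1),
$$\|F-\Pi_kF\|\le\frac{\|\nabla F\|}{\pi\sqrt k},\qquad \dim\mathcal V_{k_N/256}\le N^{1/4}.\tag{2}$$

**2) Decision set estimation** - In this range of sample sizes, $\rho_m$ takes the place of $\sqrt d\,m^{-1/d}$.

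**Theorem 1.**

*(a) If $|\gamma|\ge C\rho_m$, then $Q(m,\gamma)\le C\rho_m$.*

*(b) If $|\gamma|\le c\rho_m$, then $Q(m,\gamma)\ge c$.*

*Proof.* There are three steps. They use Propositions 1 and 2, which follow the proof.

*1. Low frequencies determine the boundaries.* Put $k=k_m/1024$ and $h=A/\sqrt k$, for a large constant $A$. We may assume that $h$ is small, since otherwise (a) is trivial. Extend $p$ by zero to $t\in\mathbb R$, and set
$$G_p(u,t)=\frac1h\int_0^h[p(u,t+y)-p(u,t-y)]\,dy .$$
Across $g_j$ the density jumps by $\varepsilon_j\Delta_j(u)$, where $\varepsilon_j$ is a fixed sign and $ab\le\Delta_j\le B$. With the tents $\tau_j=(1-|t-g_j(u)|/h)_+$, we have
$$G_p=\sum_j\varepsilon_j\Delta_j\tau_j+O(h^\alpha).$$
Since $\alpha>1/2$, this gives $\int G_p^2\,dt\le Ch$ for every $u$.

Let $p$ and $\tilde p$ have margins of size at least $6h$, and put $G=G_p-G_{\tilde p}$. Define $w(u)=(\max_j|g_j-\tilde g_j|-3h)_+$ if $J=\tilde J$, and $w\equiv1$ otherwise. We claim that
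$$\|w\|\le C\big(h^{-1/2}\|\Pi_{4k}G\|+k^{-1/2}\big),\tag{3}$$
where projections act on $u$ alone.

Let $\chi_j=\min\{1,(h^{-1}\min_i|g_j-\tilde g_i|-2)_+\}$, and define $\tilde\chi_i$ symmetrically. Put
$$S=\sum_j\varepsilon_j\chi_j\tau_j-\sum_i\tilde\varepsilon_i\tilde\chi_i\tilde\tau_i .$$
A tent with a nonzero coefficient meets no other tent of either density. Hence $\int GS\,dt\ge ch(\sum\chi_j+\sum\tilde\chi_i)$.

If all the $\chi_j$ and $\tilde\chi_i$ are below 1 at $u$, each boundary has a partner at distance less than $3h$. The spacing $6h$ makes this matching an increasing bijection, so $w(u)=0$. Therefore
$$ch\|w\|^2\le\langle wG,wS\rangle\le\|\Pi_k(wG)\|\,\|wS\|+\|wG\|\,\|(1-\Pi_k)(wS)\|.$$

The function $w$ is $2L$-Lipschitz. The function $S$ is bounded, is $C/h$-Lipschitz, and is supported on length $O(h)$ in each vertical line. Thus
$$\|wS\|+\|wG\|\le C\sqrt h\,\|w\|,\qquad\|\nabla_u(wS)\|\le C\sqrt h\,(1+\|w\|/h).$$
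Apply Proposition 1 and (2) for each $t$. This yields
$$\|w\|\le C\big(h^{-1/2}\|\Pi_{4k}G\|+k^{-1/2}+\|w\|/A\big),$$
with $C$ independent of $A$. Taking $A\ge 2C$ proves (3).

*2. The estimator.* Let $(e_l)$ be an orthonormal basis of $\mathcal V_{4k}$, and let $(U_i,T_i)$ be the unlabeled points. The statistic
$$\hat G(u,t)=\frac1{mh}\sum_{l,i}e_l(u)e_l(U_i)\,\mathrm{sign}(T_i-t)\,\mathbf 1\{|T_i-t|\le h\}$$
has mean $\Pi_{4k}G_p$. By (2), its integrated variance is at most $2Bm^{-3/4}/h$.

Choose $\tilde p$ to minimize $\|\hat G-\Pi_{4k}G_{\tilde p}\|$ to within $1/m$, over a countable dense set of marginals whose margins have size at least $6h$. Since $k\le\log m$, (3) gives $\mathbb E\|w\|^2\le C/k$. Consequently
$$\mathbb E\,|\{\lambda\ne\tilde\lambda\}|\le C(h+\mathbb E\|w\|)\le C\rho_m.\tag{4}$$
Comparing $\tilde\lambda$ at the two fresh points proves (a).

*3. Two mixtures that look alike.* We first fix conventions for all examples in this note. Write $[g,g']$ for the region between two graphs. Each component has a weight function with values in $[1/2,3]$, equal to 1 unless stated otherwise, and $p$ is proportional to the sum of the weights.

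Every example contains the slabs $[3/4,7/8]$ and $[7/8+\gamma,1]$, with label 0. The other components lie in $\{t\le2/3\}$, have volume at least $1/144$, and have boundaries at least $|\gamma|$ apart. They are disjoint if $\gamma>0$. The margin is then exactly $\gamma$, and the bounds involving $a,b,B$ hold.

Take $H_m$ from Proposition 2. Put $V=\Phi(H_m(u))$ and $\sigma=c\rho_m$, and let
$$\ell(u)=\tfrac12+\tfrac1{2\sigma}\big(|u_1-\tfrac12|-\tfrac16\big)_+ .$$
Besides the slabs, the first mixture has the single component $[\sigma V,\sigma(V+\ell)]$. It consists of two lobes joined by a thin neck.

For the second mixture, let $y(u)$ equal $1/4$ for $u_1\le1/3$, equal $\ell+1/4$ for $u_1\ge2/3$, and be linear in between. With $z=y+V/2$, define
$$q_-(o)=\min\{o+V,\ z,\ \tfrac{o+2z}3\},\qquad q_+(o)=\max\{o+V,\ z,\ \tfrac{o+1+2z}3\}.$$
Set $(q_1,q_2,q_3,q_4)=(q_-(0),q_-(\ell),q_+(0),q_+(\ell))$. The second mixture has the components $[\sigma q_1,\sigma q_2]$ and $[\sigma q_3,\sigma q_4]$. All these boundaries are 1-Lipschitz if $c$ is small.

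Since $\ell\ge1/2$ and $1/4\le z\le\ell+3/4$, comparing terms gives $q_2-q_1\ge1/12$ and $q_4-q_3\ge1/12$. Also
$$q_3-q_2\ge\tfrac13[(1-z)_++(z-\ell)_+]\ge\tfrac1{12},$$
because on the three thirds of the range of $u_1$ we have, in order, $z\le3/4$, $\ell=1/2$ and $z\ge\ell+1/4$. So both mixtures are admissible if $|\gamma|\le\sigma/12$.

Now let $V$ be uniform on $[0,1]$, and write $\operatorname{cl}$ for clipping to $[0,1]$. With $s_1=t-o$ and $s_2=2(t-y)$,
$$\begin{aligned}\mathbb P(q_-(o)\le t)+\mathbb P(q_+(o)\le t)&=\operatorname{cl}\max\{s_1,s_2,s_1+s_2\}+\operatorname{cl}\min\{s_1,s_2,s_1+s_2-1\}\\&=\operatorname{cl}s_1+\operatorname{cl}s_2 .\end{aligned}$$
The last equality is checked separately when some $s_i\le0$, when some $s_i\ge1$, and when both lie in $[0,1]$. Subtracting the cases $o=0$ and $o=\ell$ gives
$$\mathbb P\big(t\in[q_1,q_2]\cup[q_3,q_4]\big)=\mathbb P\big(t\in[V,V+\ell]\big).$$
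By Proposition 2, the joint laws of the data and the two fresh points under the two random mixtures differ by at most $2/m$ in total variation.

Consider the two boxes in $\{1/24\le t\le1/12\}$ given by $u_1\le1/6$ and by $u_1\ge5/6$. They lie in one decision set of the first mixture, and in different decision sets of the second. The fresh points fall one in each box with probability at least $c$. The two error probabilities therefore sum to at least $c-2/m$, which proves (b). ∎

**Proposition 1.** *(Multiplication by a Lipschitz function). If $|w|\le1$ and $w$ is $L'$-Lipschitz, then*
$$\|\Pi_k(wF)\|\le\|\Pi_{4k}F\|+L'k^{-1/2}\|F\|.$$

*Proof.* This is a spectral gap argument of Davis–Kahan type. By duality, it suffices to bound the norm $\nu$ of the finite-rank operator $(1-\Pi_{4k})w\Pi_k$. If $\nu>0$, take unit singular vectors $v\in\mathcal V_k$ and $z\perp\mathcal V_{4k}$, so that $(1-\Pi_{4k})(wv)=\nu z$ and $\Pi_k(wz)=\nu v$. The cosines also have orthogonal gradients. Hence
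$$\begin{aligned}\nu(\|\nabla z\|^2-\|\nabla v\|^2)&=\langle\nabla(wv),\nabla z\rangle-\langle\nabla(wz),\nabla v\rangle\\&=\int\nabla w\cdot(v\nabla z-z\nabla v)\le L'(\|\nabla z\|+\|\nabla v\|).\end{aligned}$$
Since $\|\nabla z\|-\|\nabla v\|\ge\pi\sqrt k$, the bound follows. ∎

**Proposition 2.** *(A Lipschitz function that resembles white noise). Let $ed\le N\le e^{c_0d}$. There is a random function $H_N(u)$, always $C/\rho_N$-Lipschitz, with the following property.*

*Let $\psi(x,z)\in[0,4]$, with $\psi\ge1$ for $3/4\le t\le7/8$. Given $H_N$, draw $3N$ independent points from the density proportional to $\psi(x,H_N(u))$, and mark each with its value of $H_N$. The marked sample is within total variation $1/N$ of an i.i.d. sample from the density proportional to $\psi(x,z)e^{-z^2/2}$.*

*Proof.* Let $k=\lceil10^4k_N\rceil\le d-1$, $q=\lfloor(d-1)/k\rfloor$ and $D=kq\ge d/2$. Since $2q\ge\max\{2,d/k\}$, (1) gives $(2q)^k\ge e^{\Lambda(k)/3}\ge N^{16}$. Split the first $D$ coordinates into $k$ blocks of size $q$. Let $H_0$ be the centered Gaussian trigonometric polynomial with covariance
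$$\prod_{\text{blocks }I}\ \frac1q\sum_{i\in I}\cos2\pi(u_i-v_i).$$

At $N^2$ independent uniform points, its covariance matrix $\Sigma$ has unit diagonal and satisfies $\mathbb E\|\Sigma-I\|_F^2\le N^4(2q)^{-k}$. By the Gaussian divergence formula and Pinsker's inequality, $\mathcal N(0,\Sigma)$ is within total variation $2\|\Sigma-I\|_F$ of $\mathcal N(0,I)$. So the values can be replaced by independent normals at a cost of $2N^{-6}$.

Next we make $H_0$ Lipschitz. Its gradient at each point has law $\mathcal N(0,4\pi^2q^{-1}I_D)$. Put $L_0=10\pi\sqrt k$ and $\zeta=(|\nabla H_0|/L_0-1)_+\mathbf 1_{[0,1]^D}$. Gaussian concentration gives $\mathbb E\int\zeta\le e^{-8D}$. Let $E\subset[0,1]^D$ be the set where the Hardy–Littlewood maximal function of $\zeta$ is at most $9^{-D}$. The weak type inequality, with constant $3^D$, gives
$$\mathbb E|[0,1]^D\setminus E|\le27^De^{-8D}\le e^{-2d}.$$

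For $u,v\in E$, put $\theta=|u-v|/\sqrt D$ and take $W$ uniform on the cube. Each leg of the path
$$u\ \to\ (1-\theta)u+\theta W\ \to\ (1-\theta)v+\theta W\ \to\ v$$
has length at most $|u-v|$. The point at a fixed fraction of a leg is uniform on a cube of some side $\theta'$. That cube lies in the ball of radius $2\theta'\sqrt D$ about $u$ or $v$, and this ball has volume at most $(9\theta')^D$. The mean of $|\nabla H_0|$ at the point is therefore at most $2L_0$.

Thus $H_0$ is $6L_0$-Lipschitz on $E$. Let $H_N$ be its McShane extension, or zero if $E$ is empty. It agrees with $H_0$ at all $N^2$ points, except with probability $N^2e^{-2d}\le N^{-6}$.

Finally, give each point a uniform last coordinate and accept it with probability $\psi/4$. In both experiments, at least $3N$ points are accepted except with probability $N^{-2}$. The first $3N$ accepted points form the required sample. ∎

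**3) Value of unlabeled data in regression** - The mixtures in Step 3 hide which lobes are joined, but they reveal roughly where the boundaries are. To make unlabeled data useless, we must hide the location as well.

**Theorem 2.**

*(a) Always $R(n,0,\gamma)\le C\rho_n$. If $\gamma\le c\rho_n$, then $R(n,0,\gamma)\ge c\rho_n$.*

*(b) If $|\gamma|\ge C\rho_m$, then $R(n,m,\gamma)\le C(\rho_n^{2\alpha}+\rho_m)$. If $\gamma<0$, then $R(n,m,\gamma)\ge c(\rho_n^{2\alpha}+\rho_m)$.*

*(c) If $|\gamma|\le c\rho_m/\sqrt{\log(e/\rho_m)}$, then $c\rho_n\le R(n,m,\gamma)\le C\rho_n$.*

*Proof.*

*1. Upper bounds.* Least squares over a linear space $\mathcal F$, truncated to $[-1,1]$, has risk at most
$$C\,\frac{\dim\mathcal F\,\log n}n+8\inf_{v\in\mathcal F}\int(v-f)^2p\tag{5}$$
by [15, Theorem 11.3]. The restriction of $f$ to layer $j$ extends to a Hölder function $F_j$ on the cube, with constant $C$ and $|F_j|\le1$. Put $F_j=0$ for layers without mass. Then
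$$f=\sum_j(F_j-F_{j-1})\mathbf 1\{t>g_j(u)\}.\tag{6}$$
Infimal convolution approximates $F_j$ uniformly to within $C\rho_n^\alpha$ by a $C\rho_n^{\alpha-1}$-Lipschitz function. By (2), $F_j$ is within $L^2$ distance $C\rho_n^\alpha$ of $\mathcal V:=\mathcal V_{k_n/256}$.

For (b), use the span of the functions $v\mathbf 1\{\tilde\lambda=j\}$ with $v\in\mathcal V$, and apply (4) and (5).

For (a) and (c), use $\mathcal V$ itself. In (6), replace each $F_j$ by its Lipschitz approximation and each indicator by a ramp of width $\rho_n$. The squared error is $O(\rho_n)$, and the squared $L^2$ norm of the gradient is $O(1/\rho_n)$. Now (2) and (5) give risk $O(\rho_n)$.

*2. Lower bounds in (a) and (b).* Suppose that the weights and the label law at $x$ depend only on $(x,H_N(u))$, with $f(x)=\mathsf f(x,H_N(u))$. Apply Proposition 2 to the data together with a test point. Any estimator using fewer than $3N$ points then has average risk at least
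$$\mathbb E\operatorname{Var}(\mathsf f(X,Z)\mid X)-4/N,\tag{7}$$
where $(X,Z)$ is one point of the i.i.d. marked sample. Put $V=\Phi(H_N)$ and $\sigma=c\rho_N$.

- For $\gamma<0$, use $[0,\frac12+\sigma V]$ with label 1 and $[\frac14,\frac23]$ with label 0.
- For $0<\gamma\le\sigma/8$, replace the second component by $[\frac12+\sigma V+\gamma,\frac23]$.

In both cases the conditional variance is at least $c$ on the middle half of $\frac12\le t\le\frac12+\sigma$. So (7) is at least $c\rho_N$. Take $N=n$ for (a), and $N=m$ for the term $\rho_m$ in (b).

For the term $\rho_n^{2\alpha}$, use $[0,\frac12]$ with label $c\rho_n^\alpha\Phi(H_n(u))$. This label satisfies the Hölder condition. The unlabeled data are independent of everything else, so (7) applies with $N=n$.

*3. Boundaries that cancel.* We place a thin, dense component between two gaps so that the three cancel on average. Put
$$\sigma=c\rho_m,\qquad\eta=\sigma^2,\qquad\omega=\sigma/\sqrt{\log(1/\eta)},\qquad V=\eta+(1-2\eta)\Phi(H_m).$$
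As a function of $z=H_m$, $\operatorname{logit}V$ has derivative at most
$$C\min\{1+|z|,\ e^{-z^2/2}/\eta\}\le C\sqrt{\log(1/\eta)}.$$
So $\omega\operatorname{logit}V$ is $\frac12$-Lipschitz in $u$, and is uniformly small, when $c$ is small.

Let $P(t)=1/(1+e^{-t})$ and $P_j=P+\theta_jP(1-P)$, where $(\theta_j)=(\frac12,\frac14,-\frac14,-\frac12)$. With $(c_j)=(-1,2,-2,1)$,
$$\sum c_j=0,\qquad\sum c_jP_j=0.\tag{8}$$
We have $\operatorname{logit}P_j(t)=t+\beta(\theta_j,t)$, where $\beta=\log\frac{1+\theta(1-P)}{1-\theta P}$. For $|\theta|\le\frac12$, direct computation gives $|\beta|\le2$, $0\le\partial_t\beta\le\frac14$ and $\partial_\theta\beta\ge\frac23$. Hence $P_j^{-1}(V)$ is a 1-Lipschitz function of $\operatorname{logit}V$, lies within 2 of it, and increases by at least $1/8$ with each step in $j$.

Take $H_n$ independent of $H_m$, and set
$$G=\tfrac13+c\rho_n(\tfrac23-u_1)_+\Phi(H_n),\qquad g_j=G+\omega P_j^{-1}(V)+\tfrac12(u_1-\tfrac23)_+\mathbf 1\{j\ge3\}.$$
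Use the components $[0,g_1]$, $[g_2,g_3]$ and $[g_4,\frac23]$, with weights $1,2,1$ and labels $1,0,0$. Their boundaries are admissible if $|\gamma|\le\omega/8$.

For $u_1\le2/3$, averaging the total weight over $V$ uniform on $[\eta,1-\eta]$ gives $1+\Gamma((t-G)/\omega)$, where
$$\Gamma=\sum_jc_j\operatorname{cl}\Big(\frac{P_j-\eta}{1-2\eta}\Big).$$
By (8), only the clipping contributes to this sum. Clipping occurs where $\min\{P_j,1-P_j\}\le\eta$, and there $P_j'\le2\eta$. Thus $|\Gamma|+|\Gamma'|\le C\eta$.

Divide all three weights by $1+\Gamma((t-G)/\omega)$. This factor is within $C\eta$ of 1 and is $C\eta/\omega$-Lipschitz, so the Hölder condition holds for small $c$. The averaged weight is now exactly 1 for $u_1,t\le2/3$. Elsewhere it does not involve $H_n$.

Condition on $H_n$ and apply Proposition 2 with $N=m$. In the resulting experiment, all features are i.i.d. from a fixed density. The unlabeled points are then independent of everything else. Apply Proposition 2 again, with $N=n$, to the labeled points and the test point. The original labels equal $f(X)$, so the risk is at least $\mathbb E\operatorname{Var}(Y\mid X)-8/n$, computed with both fields replaced by independent normals.

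Let $u_1\le1/3$, and let $t$ lie in the middle third of the range of $G(u)$. Since $P_1(0)=5/8$ and $P_4(0)=3/8$, each of the events $t\le g_1$ and $t\ge g_4$ has probability at least $1/9$. So $\operatorname{Var}(Y\mid X)\ge c$ on a set of probability $c\rho_n$. This proves (c). ∎

**4) Margins between the two thresholds** - For polynomial sample sizes, the logarithm in Theorem 2(c) is necessary. The reason is that cancellation forces the lowest boundary of a group to have an exponential tail, while the part of a boundary that cannot be learned has a Gaussian tail.

**Theorem 3.** *Let $s\ge C$, $d\ge d_0(s)$ and $m\ge d^s$. If $|\gamma|\ge C/\sqrt{s\log s}$, then*
$$R(n,m,\gamma)\le C\Big(\rho_n^{2\alpha}+\sqrt{(\log s)/s}\Big).$$

*Proof.* We use Propositions 3 and 4 below. Put $k=\lceil s\rceil-1$ and $h=12L\sqrt{(\log k)/k}$, and take the family $\mathcal G$ of Proposition 3. Let $T=\lceil c\log(1/h)\rceil$, $\omega=h/T$ and $y_l=-2h+l\omega$. The hypothesis ensures that $|\gamma|\ge2\omega$.

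*1. Fitting the marginal.* Consider all sets
$$E_l=\{(u,t):u\in W,\ y_l<t-\bar g(u)<y_{l+1}\},\qquad0\le l\le3T.$$
Here $\bar g\in\mathcal G$, and $W$ is the set where $\bar g$ is farther than $8h$ from each of at most $4/a$ given members of $\mathcal G$. There are $\exp(O_s(d^k))$ such sets, and $d^k/m\to0$. By Hoeffding's inequality, their empirical probabilities converge uniformly.

Choose a marginal $\tilde p$ in the model that nearly minimizes the largest discrepancy from these empirical probabilities. With probability $1-o(1)$, we have $|\int_E(p-\tilde p)|\le\omega h^{11}$ for all the sets. We work on this event.

*2. Every true boundary is near a fitted one.* Denote approximants from $\mathcal G$ by bars. Outside a set $\mathcal B$ of measure $Ch^{11}$, every boundary of $p$ and $\tilde p$ is within $h$ of its approximant.

Fix $j$ and take $\bar g=\bar g_j$. Let $W_j$ be the set where $\bar g_j$ is farther than $8h$ from the approximants of all the $\tilde g_i$ and, if $j>1$, of $g_{j-1}$. For $u\in W_j\setminus\mathcal B$, the window $|t-\bar g_j|\le2h$ contains no fitted boundary and none of $g_1,\dots,g_{j-1}$. Each later true boundary lies at least $2\omega$ above $g_j$. Put
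$$\mu_l=|\{u\in W_j\setminus\mathcal B:\ g_j-\bar g_j\le y_l\}|.$$
For $l\ge1$, adding the jumps along each vertical line gives
$$\frac{\varepsilon_j}\omega\Big(\int_{E_l}p-\int_{E_0}p\Big)\ge ab\,\mu_l-C\mu_{l-1}-Ch^\alpha|W_j|-Ch^{11}.$$
For $\tilde p$, the left side is $O(h^\alpha|W_j|+h^{11})$. Hence
$$\mu_l\le C(\mu_{l-1}+h^\alpha|W_j|+h^{11}).$$

We have $\mu_0=0$ and $\mu_{3T}=|W_j\setminus\mathcal B|$. Choose the constant in $T$ so that $(2C)^{3T}\le h^{-1/4}$ for small $h$. Iteration gives
$$|W_j|\le h^{\alpha-1/4}|W_j|+Ch^{43/4},$$
and so $|W_j|\le Ch^{43/4}$.

Outside $\mathcal B\cup\bigcup_jW_j$, each $g_j$ is within $10h$ of a fitted boundary or of $g_{j-1}$. By induction on $j$, we get $\min_i|g_j-\tilde g_i|\le20h/a$ outside a set of measure $h^{10}$.

*3. The labels resolve the remaining ambiguity.* The nearest fitted boundary may change with $u$. Apply Proposition 4 with $20h/a$ in place of $h$. It gives a list $\mathcal S_0$, determined by $\tilde p$ and of size bounded independently of $d$, that approximates each $g_j$ in $L^1$ to within $Ch$.

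Use least squares over the span of the functions $v\mathbf 1\{t>g(u)\}$, with $v\in\mathcal V$ and $g\in\mathcal S_0$. By (5) and (6), the risk is at most $C(\rho_n^{2\alpha}+h)+o(1)$ as $d\to\infty$. ∎

The two propositions use standard Gaussian facts [16, 17]. Let $Z,Z'$ be independent standard normal vectors, let $Z_\sigma=Z\cos\sigma+Z'\sin\sigma$ with $0<\sigma\le\pi/2$, and let $Z_*$ be an independent standard normal variable.

- Pisier's inequality: for convex $\Psi$ and Lipschitz or polynomial $\phi$,
$$\mathbb E\Psi(\phi(Z_\sigma)-\phi(Z))\le\mathbb E\Psi(\sigma|\nabla\phi(Z)|Z_*).\tag{9}$$
- Hypercontractivity: $\mathbb P(Z\in A,Z_\sigma\in A)\le\mathbb P(Z\in A)^{1+\sigma^2/4}$. Also, $\|P\|_q\le(q-1)^{j/2}\|P\|_2$ for $q\ge2$ and polynomials $P$ of degree $j$.

Composing with $\Phi$ in each coordinate transfers functions from the cube to Gaussian space without increasing Lipschitz constants.

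**Proposition 3.** *(A small net with Gaussian tails). Let $k\ge C$ and $h=12L\sqrt{(\log k)/k}$. There is a family $\mathcal G$ of $\exp(O_k(d^k))$ functions such that every $L$-Lipschitz $g:[0,1]^{d-1}\to[0,1]$ has some $\bar g\in\mathcal G$ with $|\{|g-\bar g|>h\}|\le h^{11}$.*

*Proof.* Work in Gaussian space, with $\Psi(y)=(|y|-h/2)_+$. Call a function *$M$-simple* if it has the form $\phi(\xi_1,\dots,\xi_M)$, where $\phi$ is a polynomial with degree and coefficients bounded by $M$, and the $\xi_i$ are polynomials of degree at most $k$ and norm at most 2.

We claim that for every $\delta>0$ there is an $M$, independent of $d$, such that each $g$ has an $M$-simple approximant $\bar g$ with
$$\mathbb E\Psi(g-\bar g)\le\mathbb E\Psi\Big(\frac{\pi L}{2\sqrt k}Z_*\Big)+6\delta.\tag{10}$$

Suppose not, and let $g_M$ be a counterexample for each $M$. Take all limits along a free ultrafilter in $M$. Apply the Ornstein–Uhlenbeck semigroup for a short time and truncate the Hermite expansion. This gives polynomials $P_M$ of a fixed degree with
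$$\|g_M-P_M\|\le\delta,\qquad\|(|\nabla P_M|-L)_+\|\le\delta.$$

Let $\mathcal W_j$ be the Hilbert space of bounded sequences in the $j$th Wiener chaos, with inner product $\lim\mathbb EF_MF_M'$, modulo null sequences. For $j\ge1$, let $\mathcal N_j\subset\mathcal W_j$ be the orthogonal complement of the degree-$j$ parts of all products of elements of $\mathcal W_i$ and $\mathcal W_{j-i}$, where $0<i<j$. These spaces have two properties.

First, they generate every bounded polynomial sequence. The top part of a sequence of degree $j$ is approximated by an element of $\mathcal N_j$ plus a finite sum of top parts of products. Each such top part is a product minus a polynomial of lower degree, and multiplication is continuous by hypercontractivity. By induction on $j$, the sequence is approximated arbitrarily well by fixed polynomials in finitely many elements of the spaces $\mathcal N_i$, without raising the degree.

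For bounded degree, the $L^2$ norm controls the gradient. So we can choose a fixed polynomial $\phi$ and orthonormal $\xi_i\in\mathcal N_{j_i}$ with
$$\lim\big(\|P_M-\phi(\xi)\|+\|\nabla(P_M-\phi(\xi))\|\big)\le\delta.$$

Second, the $\xi_i$ are asymptotically Gaussian. An element of $\mathcal N_j$ corresponds to a sequence of symmetric tensors. By its definition, every nontrivial matrix flattening of these tensors has operator norm tending to zero. By the product formula for multiple Wiener integrals [17], the nonconstant terms of $\nabla\xi_i\cdot\nabla\xi_l$ are given by contractions. Each contraction is a product of two flattenings, at least one of them nontrivial. Therefore
$$\nabla\xi_i\cdot\nabla\xi_l\to j_i\mathbf 1\{i=l\}\quad\text{in }L^2.\tag{11}$$
For test functions $\psi$, integration by parts gives
$$j_i\,\mathbb E[\xi_i\psi(\xi)]=\sum_l\mathbb E[\partial_l\psi(\xi)\,\nabla\xi_i\cdot\nabla\xi_l].$$
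By Stein's characterization, $\xi$ tends in law to a standard normal vector $\zeta$. All moments converge, by hypercontractivity.

Let $\nabla''$ be the gradient in the variables with $j_i>k$, and let $\bar\phi$ be $\phi$ with those variables integrated out. The chain rule and (11) give
$$\mathbb E(\sqrt k\,|\nabla''\phi(\zeta)|-L)_+\le2\delta.$$
Apply Jensen's inequality and (9), with $\sigma=\pi/2$, in those variables. This yields
$$\mathbb E\Psi(\phi(\zeta)-\bar\phi(\zeta))\le\mathbb E\Psi\Big(\frac{\pi L}{2\sqrt k}Z_*\Big)+\pi\delta.$$
Since $\lim\|g_M-\phi(\xi)\|\le2\delta$, the function $\bar\phi(\xi)$ is $M$-simple and satisfies (10) for some large $M$. This contradiction proves the claim.

For small $\delta$, the right side of (10) is below $h^{12}/4$. The $M$-simple functions have $O_M(d^k)$ parameters. By hypercontractivity, they depend on these parameters in an $L^1$-Lipschitz way, uniformly in $d$. So they have an $h^{12}/4$-net of size $\exp(O_k(d^k))$. Markov's inequality finishes the proof. ∎

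**Proposition 4.** *(Few ways to follow given boundaries). Let $h\le c$, and let $\tilde g_1<\dots<\tilde g_J$ be $L$-Lipschitz with values in $[0,1]$, where $J\le2/a$. Let $\mathcal S$ consist of the $L$-Lipschitz $g$ with values in $[0,1]$ such that $\min_i|g-\tilde g_i|\le h$ outside a set of measure $h^{10}$. Then $\mathcal S$ has an $L^1$ net of radius $Ch$ whose size is bounded in terms of $h$ and $a$ alone.*

*Proof.* Put $\sigma=h^3$, $U=\Phi(Z)$ and $U'=\Phi(Z_\sigma)$. By (9), every $L$-Lipschitz $g$ satisfies
$$\mathbb E|g(U)-g(U')|\le L\sigma,\qquad\mathbb P(|g(U)-g(U')|>h)\le h^{10}.$$
At each $u$, split the indices into runs by cutting wherever $\tilde g_{i+1}-\tilde g_i>\theta$. Averaging over $\theta\in[4h,5h]$, we find a $\theta$ for which the runs at $U$ and $U'$ differ with probability at most $C\sigma/h=Ch^2$.

For $g\in\mathcal S$, let $\iota_g(u)$ be the first index of the run containing the boundary nearest to $g(u)$. Then $\int|g-\tilde g_{\iota_g}|\le Ch$.

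Suppose that the runs at $U$ and $U'$ agree, that $g$ is within $h$ of a boundary at both points, and that none of these functions moves by more than $h$. The two nearest boundaries are then within $4h$ of each other at $U'$, so $\iota_g(U)=\iota_g(U')$.

Consequently, a partition generated by at most $h^{-8}$ of the functions $\iota_g$ separates $U$ from $U'$ with probability at most $Ch^2$. Define $\beta$ by $\beta^{\sigma^2/4}=h^2$. By hypercontractivity, the cells of measure less than $\beta$ have total measure at most
$$Ch^2+\sum_{|A|<\beta}|A|^{1+\sigma^2/4}\le(C+1)h^2\le h/2.$$

We now use an entropy increment argument. Start from the trivial partition. If some $\iota_g$ differs from its most common value on each cell on a set of total measure above $h$, refine the partition by $\iota_g$. Points of total measure at least $h/2$ then have a cell of measure at least $\beta$ cut to half its size or less. So, with $A(u)$ the cell containing $u$, the quantity
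$$\int\min\{\log(1/|A(u)|),\ \log(2/\beta)\}\,du$$
increases by at least $(h/2)\log2$. It is $O(h^{-6}\log(1/h))$, so the process stops before $h^{-8}$ steps.

At that point every $\iota_g$ agrees, outside measure $h$, with a function $\iota$ that is constant on cells. The corresponding functions $\tilde g_\iota$ form the net. ∎

Together, the theorems give the order of both exponents for a fixed small margin as $d\to\infty$. Learning the decision sets takes $d^{\Theta(1/\gamma^2)}$ unlabeled points. When $|\gamma|\log(1/|\gamma|)\ll\rho_n\ll1$, lowering the order of the regression risk takes $d^{\Theta(1/(\gamma^2\log(1/|\gamma|)))}$. We do not claim that the risk bound in Theorem 3 is optimal, nor the upper bound in Theorem 2(b) for positive margins. The proof gives no explicit value of $d_0(s)$.
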